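# Local Clocks Remove the Critical Constant from Robbins–Monro and Annealing Diffusions on a Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the SDE $dy_t=\eta_t(-\nabla U(y_t)\,dt+dB_t)$ on the $N$-dimensional torus with the gain $\eta_t=a(n_t(y_t))$. Here $a$ is slowly varying and decreases to zero, and the *local clock* $n_t(x)$ records how much the path has stayed near $x$. No value of $U$ is used. We prove that the process almost surely spends asymptotically all of its time near the global minima of every $C^2$ potential if and only if $\int^\infty a(n)\,dn/n=\infty$. In particular $a(n)=\gamma/\log n$ succeeds for every $\gamma>0$, however deep the wells are. We also obtain an almost sure limit law for the time spent in any open set. For $a(n)=1/(\log n\log\log n)$, and under a Łojasiewicz condition at the global minima, the error probability at time $t$ is at most $t^{-1+o(1)}$. No procedure that succeeds for all potentials has a better exponent.

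**Keywords:** Robbins–Monro procedure; simulated annealing; gain function; local clock; self-interacting diffusion; nonlinear Fokker–Planck equation.

## 1 Introduction

The continuous time Robbins–Monro procedure for minimizing a function $U$ is the SDE
$$dy_t=\eta_t\bigl(-\nabla U(y_t)\,dt+dB_t\bigr),\tag{1.1}$$
where $B$ is a Brownian motion [12]. The expression in brackets is what one measures. The values of $U$ are not available, and only the gain $\eta_t$ can be chosen. Feng, Georgii and Brown [7] turned (1.1) into simulated annealing by a time change. They deduced that the gain determined by
$$\eta_t=\frac{\gamma}{\log\bigl(c+\int_0^t\eta_u\,du\bigr)}\tag{1.2}$$
leads to the global minima if $\gamma$ exceeds a critical constant. They also asked whether a choice of gain can be faster than annealing, and they left the rate of convergence open.

The critical constant is the central feature of annealing theory [4, 8, 9, 11]. It is determined by the depths of the wells of $U$, which the experimenter does not know. Below it the process may be trapped. Above it the known polynomial error bounds have exponents that deteriorate as the wells get deeper [16].

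We show that this obstacle disappears when the single clock in (1.2) is replaced by one clock $n_t(x)$ for each point $x$, running only while the path is near $x$. We put $\eta_t=a(n_t(y_t))$, with $a$ slowly varying and decreasing to zero, and work on a torus of arbitrary dimension. In section 2.1 we prove that the condition
$$\int_1^\infty\frac{a(n)}{n}\,dn=\infty\tag{1.3}$$
is necessary and sufficient for the empirical measure of the path to concentrate almost surely on the global minima of every $C^2$ potential. The condition does not involve $U$. When it holds, the time $T_t(\Gamma)$ spent up to time $t$ in a nonempty open set $\Gamma$ satisfies
$$\lim_{t\to\infty}\int_{T_t(\Gamma)}^{t}\frac{a(n)}{n}\,dn=2\Bigl(\inf_\Gamma U-\min U\Bigr)\qquad\text{a.s.}\tag{1.4}$$
Barrier heights do not enter, and nothing is assumed about the critical points.

In section 2.2 we show that one fixed choice of $a$ has error probability at most $t^{-1+o(1)}$ for every $C^2$ potential satisfying a Łojasiewicz condition at its global minima. This exponent is optimal among procedures that succeed for all potentials. Section 3 carries (1.3) and (1.4) over to the annealing diffusion, to the Kiefer–Wolfowitz model of [7], and to minimization over a cube. Unbounded state spaces and discrete time are not treated.

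Several ingredients have appeared elsewhere. Local clocks are standard in asynchronous stochastic approximation, where they count the updates of each coordinate [2], and visit counts set the exploration temperature in reinforcement learning [15]. State-dependent temperatures accelerate annealing in [5, 6], but they are computed from the values of $U$. In [1] the noise depends on the density of an infinite swarm of particles. Annealing methods for other self-interacting diffusions are developed in [3]. In dimension one, if the true local time is used as the clock, our process is a time change of the excited Brownian motion of [13, 14]. Those papers study recurrence and speed by Ray–Knight theorems, which are not available in higher dimensions. I know of no earlier form of the criterion (1.3) or the law (1.4).

The idea of the proof is as follows. Let $G(n)=\int_0^n dl/a(l)$. The drift accumulated at $x$ is about $-G(n_t(x))\nabla U(x)$, whatever the order of the visits. In one dimension the corresponding identity is [14, Lemma 2.2]. Itô's formula then suggests that at each fixed time
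$$\operatorname{div}\bigl(\tfrac12\nabla n_t+G(n_t)\nabla U\bigr)\approx0 .$$
This is a stationary Fokker–Planck equation with superlinear mobility, of the kind used for bosons [10]. Its positive solutions satisfy $\Phi(n_t)+2U=\text{const}$, where $\Phi'=1/G$. Condition (1.3) says that $\Phi$ is unbounded, so no clock can tend to infinity unless all of them do. We make this rigorous by a Harnack inequality for the clocks and an estimate for the measure of the range of $\Phi(n_t)+2U$.

## 2 Main Results

Let $\mathbb T=\mathbb R^N/\mathbb Z^N$. We call $U:\mathbb T\to\mathbb R$ *admissible* if it is Lipschitz and $\nabla U$ is Lipschitz on each of the $2^N$ open cubes cut out by the hyperplanes $x_i\in\{0,\frac12\}$. We put $\nabla U=0$ where the gradient does not exist. Every $U\in C^2(\mathbb T)$ is admissible; the wider class is needed in section 3. Let $A$ be the set of global minima, $A_\epsilon$ its closed $\epsilon$-neighborhood, and $T_t(\Gamma)=\int_0^t1_\Gamma(y_u)\,du$. The starting point $y_0$ is arbitrary and fixed.

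### 2.1 Convergence to the Global Minima

We begin with an example showing what deterministic gains cannot do.

**Example 1.** Let $\eta_t>0$ be deterministic and nonincreasing, with $\int_0^\infty\eta_t\,dt=\infty$. Suppose that $\mathbf P(y_t\in\Gamma)=O(t^{-\alpha})$ for one potential, one ball $\Gamma$ and some $\alpha>0$. Choose $t'<t$ with $\int_{t'}^t\eta_u\,du=\epsilon$, where $\epsilon\|\nabla U\|_\infty$ is less than half the radius of $\Gamma$. On $[t',t]$ the drift moves the path by less than half this radius. The noise contributes a Gaussian vector, independent of $y_{t'}$, with variance at least $\epsilon\eta_t$ in each coordinate. Hence $\mathbf P(y_t\in\Gamma)\ge ce^{-C/\eta_t}$, and so $\eta_t=O(1/\log t)$. After the time change of [7] this is cooling at least at a logarithmic rate, which fails for potentials with sufficiently deep wells [9]. Thus such a gain cannot both succeed for all potentials and be polynomially fast for one of them.

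We now define the procedure. A *profile* is a continuous nonincreasing function $a:[0,\infty)\to(0,\infty)$ such that $a(n)\to0$ and $a(2n)/a(n)\to1$ as $n\to\infty$. Put
$$\kappa=\frac1{50N},\qquad\rho(n)=\tfrac14n^{-\kappa},\qquad \mu_t=\int_0^t\eta_u^2\,\delta_{y_u}\,du,\qquad D_t(x,s)=\frac{\mu_t(B(x,s))}{|B(x,s)|},$$
where $B(x,s)$ is the closed ball and $|\cdot|$ denotes Lebesgue measure. The local clock and the gain are
$$n_t(x)=\sup\bigl(\{1\}\cup\{n\ge1: D_t(x,\rho(n))\ge n\}\bigr),\qquad \eta_t=a(n_t(y_t)).\tag{2.1}$$
Thus $n_t$ is a nearest neighbor estimate of the density of $\mu_t$.

As a function of $n$, the mass $\mu_t(B(x,\rho(n)))$ is nonincreasing and left continuous, while $n|B(x,\rho(n))|$ is increasing. Therefore, for $n>1$,
$$n_t(x)\ge n\iff D_t(x,\rho(n))\ge n.\tag{2.2}$$
The clock is nondecreasing in $t$ and at most $C(1+\mu_t(\mathbb T))^2$. Since $B(x,s)\subset B(z,s+|x-z|)$, the function $\rho(n_t(\cdot))$ is 1-Lipschitz. In particular $n_t$ is continuous in $x$.

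Write $b=1/a$. In the time scale $\tau=\mu_t(\mathbb T)$, equations (1.1) and (2.1) become
$$dX_\tau=-b(n_\tau(X_\tau))\nabla U(X_\tau)\,d\tau+dW_\tau,\tag{2.3}$$
where the clocks are computed from the ordinary occupation measure of $X$. The drift is nonanticipating and bounded on bounded time intervals. By Girsanov's theorem (2.3) has a weak solution, unique in law. The map $\tau\mapsto t=\int_0^\tau b(n_u(X_u))^2du$ is a bijection of $[0,\infty)$, so the same holds for (1.1) with (2.1).

**Theorem 1** *Let $a$ be a profile and let $y$ solve (1.1) with the gain (2.1).*

*(a) Suppose that (1.3) holds and $U$ is admissible. Then almost surely, for every nonempty open $\Gamma\subset\mathbb T$, we have $T_t(\Gamma)\to\infty$ and (1.4) holds. In particular, for every $\epsilon>0$,*
$$\lim_{t\to\infty}T_t(A_\epsilon)/t=1\qquad\text{a.s.}$$

*(b) If (1.3) fails, there are $U\in C^\infty(\mathbb T)$ and $\epsilon>0$ such that $\mathbf P(T_\infty(A_\epsilon)<\infty)>0$.*

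**Proof** Put
$$G(n)=\int_0^nb(l)\,dl,\qquad\Phi(n)=\int_1^n\frac{dl}{G(l)},\qquad\Psi(n)=\int_1^n\frac{a(l)}l\,dl .$$
Slow variation gives $b(n)=n^{o(1)}$, $b(\Lambda n)\sim b(n)$ for fixed $\Lambda$, and $G(n)\sim nb(n)$. Hence $\Phi'\sim\Psi'$, and (1.3) is equivalent to $\Phi(\infty)=\infty$. Let $\underline n_t$ and $\overline n_t$ be the minimum and maximum of $n_t$ over $\mathbb T$.

Steps 1 to 5 do not use (1.3). In them $m$ is a power of $2$ and
$$r=\rho(m),\qquad h=r^2 .$$
Constants $c,C$ are deterministic and independent of $m,t,x$. We assume $m\ge m_*=\max(m_0,m_1)$. Here $m_0$ is a random power of $2$ defined in Step 1, and $m_1$ is a deterministic power of $2$, enlarged finitely many times so that all statements made "for large $m$" hold. Outside one null set, the estimates hold for all such $m$ and all $t$ simultaneously.

*Step 1: a balance law.* Let $\phi_h$ be a standard mollifier supported in $B(0,h)$. Put
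$$\nu_t=\int_0^t\eta_u\delta_{y_u}\,du,\qquad L=\phi_h*\mu_t,\qquad V=\phi_h*(\nabla U\,\nu_t).$$
We claim that there is a continuous vector field $E$ with
$$\operatorname{div}\bigl(\tfrac12\nabla L+V+E\bigr)=0,\tag{2.4}$$
such that, for every Borel set $\Gamma$,
$$\int_\Gamma L\,dx\le m\quad\Longrightarrow\quad\int_\Gamma|E|\,dx\le m^{3/4}.\tag{2.5}$$

Let $M_t(x)=\int_0^t\eta_u\phi_h(x-y_u)\,dB_u$. Expanding $\phi_h$ in a Fourier series gives a version that is smooth in $x$, with all $x$-derivatives continuous in $(t,x)$. By Itô's formula,
$$\phi_h(x-y_t)-\phi_h(x-y_0)=\tfrac12\Delta L+\operatorname{div}V-\operatorname{div}M_t .$$
Let $v$ be a shortest vector from $y_0$ to $y_t$. The left side equals $-\operatorname{div}S$, where $S(x)=v\int_0^1\phi_h(x-y_0-\lambda v)\,d\lambda$. So (2.4) holds with $E=S-M_t$, and $|S|\le Ch^{-N}$.

For fixed $x$, the process $M(x)$ is an $N$-dimensional Brownian motion evaluated at the time $q_t(x)=\phi_h^2*\mu_t(x)\le Ch^{-N}L(x)$. Put
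$$\xi(x)=\sup_t\frac{|M_t(x)|}{(1+q_t(x))^{2/3}} .$$
This variable is stochastically dominated by $\sup_u|W_u|/(1+u)^{2/3}$, which has a Gaussian tail. For $k\ge3$ we get $\mathbf E\|\xi\|_{L^3}^k\le\int\mathbf E\,\xi(x)^kdx\le(Ck)^{k/2}$. Hence $\|\xi\|_{L^3}$ has a Gaussian tail, uniformly in $m$.

Let $m_0$ be the least power of $2$ such that $\|\xi\|_{L^3}\le m^{1/30}$ for all $m\ge m_0$. A union bound gives
$$\mathbf P(m_*>l)\le C\exp(-c\,l^{1/15}),\qquad l\ge1.\tag{2.6}$$
Since $|E|\le Ch^{-N}(1+\xi)(1+L)^{2/3}$, Hölder's inequality bounds the second integral in (2.5) by $Cm^{1/25+1/30+2/3}=Cm^{0.74}$. This proves (2.5) for large $m$.

*Step 2: an approximate mean value property.* Let $\bar L(x,s)$ be the mean of $L$ over $B(x,s)$. Fix $\Lambda\ge1$; only two values of $\Lambda$ will be used. Suppose that $r\le R\le a(m)$ and $n_t\le\Lambda m$ on $B(x,3R)$. We claim that, for large $m$ and all $s,s'\in[r/2,R]$,
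$$|D_t(x,s)-D_t(x,s')|+|D_t(x,s)-\bar L(x,s')|\le C_1\Lambda\,m\,b(m)R,\tag{2.7}$$
where $C_1$ does not depend on $\Lambda$.

Let $r_0=\rho(2\Lambda m)\le r$. By (2.2), $D_t(\cdot,r_0)<2\Lambda m$ on $B(x,3R)$. For $r/4\le s\le2R$, Fubini's theorem gives
$$\mu_t(B(x,s))\le\int_{B(x,s+r_0)}D_t(z,r_0)\,dz\le2\cdot5^N\Lambda m\,|B(x,s)|.\tag{2.8}$$
Clocks are nondecreasing, so $\nu_t\le b(\Lambda m)\mu_t\le2b(m)\mu_t$ on $B(x,3R)$. For $r/4\le s\le R+h$ and large $m$ it follows that
$$\int_{B(x,s)}L\le C\Lambda m|B(x,s)|\le m,\qquad\int_{B(x,s)}|V|\le C\Lambda mb(m)|B(x,s)| .$$
The field $(z-x)1_{B(x,s)}(z)$ is the gradient of a Lipschitz function on $\mathbb T$. Testing (2.4) against that function and using (2.5), we obtain
$$|\partial_s\bar L(x,s)|=\frac{1}{s|B(x,s)|}\Bigl|\int_{B(x,s)}\nabla L(z)\cdot(z-x)\,dz\Bigr|\le C\Lambda mb(m)+Cr^{-N}m^{3/4}\le C\Lambda mb(m).$$
Finally,
$$\int_{B(x,s-h)}L\le\mu_t(B(x,s))\le\int_{B(x,s+h)}L .$$
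Hence $|D_t(x,s)-\bar L(x,s)|\le C\Lambda m\,(h/r+hb(m))$ for $s\in[r/2,R]$. Since $h/r=r\le R$, this proves (2.7).

*Step 3: a Harnack inequality.* We claim that there is $c_1>0$ such that
$$n_t(x)\le m\ \text{ and }\ |z-x|\le c_1a(m)\quad\Longrightarrow\quad n_t(z)\le2m.\tag{2.9}$$
Choose an integer $K>8$ with $(1-8/K)^{-N}\le6/5$, and let $\Lambda=2^{K+1}$. Then choose $c_1\le8/K$ with $C_1\Lambda c_1K/8\le1/10$. Put
$$R=c_1Ka(m)/8,\qquad R'=R-c_1a(m)=(1-8/K)R .$$
For large $m$ we have $R'\ge r$ and $a(2^Km)\ge a(m)/2$.

Fix $t$ and argue by downward induction on $m$. The claim is trivial for $m\ge\overline n_t$. Assume it at all levels above $m$, and let $x,z$ be as in (2.9). Apply the claim successively at the levels $2m,\dots,2^Km$ along segments starting at $x$. This gives $n_t\le\Lambda m$ on the ball about $x$ of radius $c_1\sum_{j=1}^Ka(2^jm)\ge4R$.

So (2.7) holds at both $x$ and $z$, with right side at most $m/10$. By (2.2), $D_t(x,\rho(5m/4))<5m/4$, and hence $D_t(x,R)\le1.35\,m$. Since $B(z,R')\subset B(x,R)$,
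$$D_t(z,\rho(2m))\le D_t(z,R')+\frac m{10}\le\frac65D_t(x,R)+\frac m{10}<2m .$$
By (2.2) this proves (2.9).

Now let $m$ be the least power of $2$ that is at least $\max(\underline n_t,m_*)$. If $\overline n_t>2^km$, iterating (2.9) from a minimum point of $n_t$ shows that $c_1\sum_{0\le j<k}a(2^jm)\le\operatorname{diam}\mathbb T$. Also $\Phi(2n)-\Phi(n)\le n/G(n)\le Ca(n)$ for $n\ge1$. Therefore
$$\Phi(\overline n_t)\le\Phi\bigl(\max(\underline n_t,m_*)\bigr)+C\qquad\text{for all }t.\tag{2.10}$$

*Step 4: identification of the flux.* Let $\theta=\kappa/3$ and $\tilde L_t(x)=\bar L(x,r)$. Suppose that $n_t(x)\le8m$. We first show that
$$|n_t(z)-\tilde L_t(x)|\le Cmb(m)\sqrt\delta\qquad\text{if }\ |z-x|\le\delta,\quad 2r\le\delta\le m^{-\theta/(N+1)}.\tag{2.11}$$
Put $R=\sqrt\delta$. For large $m$, (2.9) gives $n_t\le16m$ on $B(x,4R)$. So Step 2 applies at $x$ and $z$ with $\Lambda=16$. Combine (2.7) and (2.8) with the inclusions $B(z,R-\delta)\subset B(x,R)$ and $B(x,R-\delta)\subset B(z,R)$. We obtain
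$$|D_t(z,s)-\tilde L_t(x)|\le Cmb(m)R\qquad\text{for all }s\in[r/2,R].$$
This range of radii contains $\rho(n)$ for $\sqrt m\le n\le32m$. By (2.2), $D_t(z,\rho(n))<n$ for $n=\max(n_t(z),\sqrt m)+1$. If $n_t(z)\ge\sqrt m$, then also $D_t(z,\rho(n_t(z)))\ge n_t(z)$. Hence $|n_t(z)-\tilde L_t(x)|\le Cmb(m)R+\sqrt m+1$, which proves (2.11).

Put $e=m^{1-\theta}$. For $\delta=2r$ and large $m$, the bound in (2.11) is at most $e$. It also holds at all times $u\le t$, because $n_u(x)\le8m$.

Let $\chi_r$ be the uniform probability density on $B(0,r)$. The kernel $\chi_r*\phi_h$ is supported in $B(0,2r)$, and
$$\tilde\nu(x):=\chi_r*\phi_h*\nu_t(x)=\int_0^tb(n_u(y_u))\,d\tilde L_u(x).$$
Only times with $|y_u-x|\le2r$ contribute to this integral, and at those times $|n_u(y_u)-\tilde L_u(x)|\le e$. Write $\hat L=\tilde L_t+e$, so that $\hat L(x)\le10m$. Since $b$ is nondecreasing,
$$G\bigl((\tilde L_t(x)-e)^+\bigr)\le\tilde\nu(x)\le G(\hat L(x)),\qquad\text{hence}\qquad|\tilde\nu(x)-G(\hat L(x))|\le Ce\,b(m).$$
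Let $\Sigma$ be the $2r$-neighborhood of the hyperplanes $x_i\in\{0,\frac12\}$. Admissibility and (2.5) give
$$|\chi_r*V(x)-\tilde\nu(x)\nabla U(x)|\le C\bigl(r+1_\Sigma(x)\bigr)\tilde\nu(x),\qquad|\chi_r*E(x)|\le Cr^{-N}m^{3/4}\le e .$$
Put $Z_m=\Phi(\hat L)+2U$. The field $J=\chi_r*(\frac12\nabla L+V+E)$ is divergence free on $\mathbb T$. We have shown that, almost everywhere on $\{n_t\le8m\}$,
$$J=\tfrac12G(\hat L)\nabla Z_m+\hat E,\qquad|\hat E|\le Ce\,b(m)+CG(\hat L)1_\Sigma .$$
On this set $ce\le G(\hat L)\le Cmb(m)$. Since $|\Sigma|\le Cr$, we conclude that
$$\int_{\{n_t\le8m\}}\frac{|\hat E|^2}{G(\hat L)}\,dx\le Cm^{1-\theta}b(m)^2.\tag{2.12}$$

*Step 5: the shape of the clock field.* Let $Z=\Phi(n_t)+2U$ and $\sigma=\theta/(2N+3)$. We claim that
$$\max Z-\min Z\le C\,\underline n_t^{-\sigma}\qquad\text{whenever }\underline n_t>2m_*.\tag{2.13}$$

Divide $\mathbb T$ into at most $Cb(m)^N$ congruent closed cubes of diameter at most $c_1a(4m)$. Let $\Omega_m$ be the union of those cubes that contain a point with $n_t>2m$. By (2.9),
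$$\{n_t>2m\}\subset\Omega_m\subset\{n_t>m\}.$$
So the sets $\Omega_m$ decrease and are eventually empty. The image of each cube under $Z$ is an interval. Hence $Z(\Omega_m)\setminus Z(\Omega_{2m})$ is a union of at most $Cb(m)^{2N}$ intervals $I$, each contained in $Z(Q)$ for a single cube $Q$ of $\Omega_m$. We estimate the length of such an $I$.

Since $I$ misses $Z(\Omega_{2m})$, we have $n_t\le4m$ wherever $Z\in I$. The cube $Q$ contains such a point, so $m<n_t\le8m$ on $Q$ by (2.9). On $\{m\le n_t\le8m\}$, Step 4 gives $n_t\le\hat L\le n_t+2e$. For large $m$ it follows that on this set
$$|Z_m-Z|\le2e/G(m)\le m^{-\theta}.$$

We may assume $|I|>4m^{-\theta}$. Let $I'$ be the closed interval with the same midpoint as $I$ and length $|I|-4m^{-\theta}$. Let $f$ be the nearest point projection of $\mathbb R$ onto $I'$, and define
$$g=f(Z_m)\ \text{ on }\{n_t\le8m\},\qquad g=f(Z)\ \text{ on }\{n_t>4m\}.$$
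On $\{n_t>4m\}$ the function $Z$ stays at distance at least $2m^{-\theta}$ from $I'$. Therefore the two definitions agree on the overlap, and $g$ is locally constant on $\{n_t>4m\}$. The open sets $\{n_t<8m\}$ and $\{n_t>4m\}$ cover $\mathbb T$, so $g$ is Lipschitz. Moreover $\nabla g\cdot\nabla Z_m=|\nabla g|^2$ almost everywhere, and the oscillation of $g$ on $Q$ equals $|I'|$.

From $\int\nabla g\cdot J\,dx=0$, the Cauchy–Schwarz inequality and (2.12), we get
$$\int G(\hat L)|\nabla g|^2dx\le Cm^{1-\theta}b(m)^2 .$$
On $Q$ we have $G(\hat L)\ge m$. If $g_Q$ denotes the mean of $g$ over $Q$, Poincaré's inequality gives
$$\|g-g_Q\|_{L^2(Q)}\le Cm^{-\theta/2}b(m).$$

Take $\delta=m^{-\theta/(N+1)}$, which for large $m$ is less than the side of $Q$. Let $x,z\in Q$ with $|x-z|\le\delta$. By (2.11), $|\hat L(x)-\hat L(z)|\le Cmb(m)\sqrt\delta$, and hence $|g(x)-g(z)|\le C\sqrt\delta$. Averaging over $z\in Q\cap B(x,\delta)$ yields
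$$|g(x)-g_Q|\le C\sqrt\delta+C\delta^{-N/2}m^{-\theta/2}b(m)\le Cb(m)\sqrt\delta .$$
Thus $|I|\le Cb(m)m^{-\theta/(2N+2)}$. Summing over the intervals $I$, we obtain for large $m$
$$|Z(\Omega_m)\setminus Z(\Omega_{2m})|\le m^{-\sigma}.$$
Summing over the levels $m,2m,4m,\dots$ gives $|Z(\Omega_m)|\le Cm^{-\sigma}$.

If $\underline n_t>2m_*$, choose $m\ge m_*$ with $2m<\underline n_t\le4m$. Then $\Omega_m=\mathbb T$. Since $Z(\mathbb T)$ is an interval, (2.13) follows.

*Step 6: proof of (a).* For every real $l\ge1$,
$$\int_0^\infty\eta_u^2\,1\{n_u(y_u)\le l\}\,du\le Cl.\tag{2.14}$$
To see this, divide $\mathbb T$ into at most $C\rho(2l)^{-N}$ cubes of diameter at most $\rho(2l)$. If $y_u$ lies in one of them, say $Q$, and $n_u(y_u)\le l$, then $\mu_u(Q)<2l\,|B(0,\rho(2l))|$ by (2.2). So all such times together contribute at most this amount to $\mu_\infty(Q)$. Summing over $Q$ proves (2.14). Consequently
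$$T_t(\Gamma)\le C\,l\,b(l)^2\qquad\text{if }n_t\le l\text{ on }\Gamma.\tag{2.15}$$

Taking $\Gamma=\mathbb T$ shows that $\overline n_t\to\infty$. Under (1.3), inequality (2.10) then gives $\underline n_t\to\infty$. By (2.13) and $\Phi'\sim\Psi'$,
$$\Psi(\overline n_t)-\Psi(n_t(x))\longrightarrow2\bigl(U(x)-\min U\bigr)\qquad\text{uniformly in }x.\tag{2.16}$$

Let $\Gamma$ be nonempty and open, and let $\epsilon>0$. Choose a closed ball $\Gamma'\subset\Gamma$ on which $U\le\inf_\Gamma U+\epsilon$. Put $l_t=\sup_\Gamma n_t$ and $l'_t=\min_{\Gamma'}n_t$. For large $t$, Fubini's theorem and (2.2) give
$$a(0)^2\,T_t(\Gamma)\ge\mu_t(\Gamma)\ge\int_{\Gamma'}D_t(x,\rho(l'_t))\,dx\ge|\Gamma'|\,l'_t.\tag{2.17}$$
So $c\,l_t'\le T_t(\Gamma)\le Cl_tb(l_t)^2$, and in particular $T_t(\Gamma)\to\infty$. As $l\to\infty$,
$$\Psi\bigl(Clb(l)^2\bigr)-\Psi(l)\le a(l)\log\bigl(Cb(l)^2\bigr)\to0,\qquad\Psi(l)-\Psi(cl)\to0 .$$
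Using (2.16) and letting $\epsilon\to0$, we obtain
$$\Psi(\overline n_t)-\Psi(T_t(\Gamma))\longrightarrow2\Bigl(\inf_\Gamma U-\min U\Bigr).$$
Subtracting the same relation for $\Gamma=\mathbb T$ gives (1.4).

The integral in (1.4) is at most $a(T_t(\Gamma))\log(t/T_t(\Gamma))$, and the first factor tends to zero. Hence $T_t(\Gamma)/t\to0$ whenever $\inf_\Gamma U>\min U$. This applies to the complement of $A_\epsilon$.

*Step 7: proof of (b).* Let $\Phi(\infty)<\infty$ and take any nonconstant smooth $U$. If $\underline n_t\to\infty$, then $\Phi(n_t)\to\Phi(\infty)$ uniformly, and (2.13) forces $U$ to be constant. So almost surely $\underline n_t$ is bounded by some random $l$. The nested compact sets $\{n_t\le l\}$ then have a common point. Since $\rho(n_t(\cdot))$ is 1-Lipschitz, the clocks stay bounded on a neighborhood of that point. By (2.15) the total time spent there is finite. Using a countable base of balls, we find a deterministic open ball $\Gamma$ and a number $k$ with $\mathbf P^U(T_\infty(\Gamma)\le k)>0$.

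Let $\tilde U=U-\psi$, where $\psi\in C_c^\infty(\Gamma)$ is chosen so that all global minima of $\tilde U$ lie in $\Gamma$. By Girsanov's theorem, the law $\mathbf P^{\tilde U}$ up to time $t$ has the density
$$\mathcal E_t=\exp\Bigl(\int_0^t\nabla\psi(y_u)\cdot dB_u-\frac12\int_0^t|\nabla\psi(y_u)|^2du\Bigr)$$
with respect to $\mathbf P^U$. On $\{T_\infty(\Gamma)\le k\}$ the martingale in the exponent has finite total quadratic variation, so $\mathcal E_t\to\mathcal E_\infty>0$ there. By Fatou's lemma,
$$\lim_{t\to\infty}\mathbf P^{\tilde U}(T_t(\Gamma)\le k)\ge\mathbf E^U\bigl[\mathcal E_\infty;\,T_\infty(\Gamma)\le k\bigr]>0.\tag{2.18}$$
Thus $\tilde U$ has the property asserted in (b). $\square$

**Corollary 1** *Let $U$ be admissible and let $a(n)=\gamma/\log n$ for large $n$, where $\gamma>0$ is arbitrary. Then almost surely, for every nonempty open $\Gamma$,*
$$\lim_{t\to\infty}\frac{\log T_t(\Gamma)}{\log t}=\exp\Bigl(-\frac2\gamma\bigl(\inf_\Gamma U-\min U\bigr)\Bigr).$$

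**Proof** For large $t$ the integral in (1.4) equals $\gamma\log\bigl(\log t/\log T_t(\Gamma)\bigr)$. $\square$

**Remark 1.** For this profile, Step 6 shows that
$$a(n_t(x))\sim\frac{\gamma}{\log t}\,\exp\Bigl(\frac2\gamma\bigl(U(x)-\min U\bigr)\Bigr).$$
The gain therefore becomes asymptotically an increasing function of $U(x)-\min U$, although neither $U(x)$ nor $\min U$ is observed. Lowering $\gamma$, which eventually traps the classical process, here reduces the time spent away from $A$.

**Remark 2.** Under (1.3) the path visits every open set at arbitrarily late times, so it does not converge. By the proof of Theorem 2(b) below, this is true of every procedure that succeeds for all potentials.

### 2.2 Comparison with Simulated Annealing

We turn to the question of speed raised in [7]. Consider the annealing diffusion on $\mathbb R^N$ at temperature $E/\log t$, with $E$ above the critical depth $E_*$. Under nondegeneracy and growth assumptions, Tang and Zhou [16] bound the probability that $U$ exceeds its minimum by $\delta$ by
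$$t^{-\min\{\delta/E,\ (1-E_*/E)/2\}+o(1)} .$$
With local clocks one obtains the exponent $1$ without any tuning. We assume that there are $c_0,\delta_0,q>0$ with
$$|\nabla U|\ge c_0(U-\min U)^q\qquad\text{on }\{U\le\min U+\delta_0\}.\tag{2.19}$$
This holds if the global minima are nondegenerate. By the Łojasiewicz inequality it also holds if $U$ is real analytic.

By a *procedure* we mean any nonanticipating, possibly randomized rule, not depending on $U$, for choosing the point $y_t$ at which $-\nabla U(y_t)\,dt+dB_t$ is measured. Call it *consistent* if $\mathbf E\,T_t(A_\epsilon)/t\to1$ for all $U\in C^2(\mathbb T)$ and all $\epsilon>0$.

**Theorem 2** *(a) Let $a(n)=1/(\log n\log\log n)$ for large $n$. The procedure (1.1), (2.1) is consistent. For every $U\in C^2(\mathbb T)$ satisfying (2.19) and every $\delta>0$,*
$$\mathbf P\bigl(U(y_t)>\min U+\delta\bigr)\le t^{-1+o(1)}\qquad(t\to\infty).$$

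*(b) For every consistent procedure, every $U\in C^2(\mathbb T)$ and $0<\delta<\max U-\min U$,*
$$\int_0^\infty\mathbf P\bigl(U(y_t)>\min U+\delta\bigr)\,dt=\infty .$$

Part (b) adapts an observation of Engquist, Ren and Yang [5, Proposition 1], who assume exploration of the whole space instead of consistency. It does not apply to schedules tuned to a particular $U$.

**Proof** (a) Consistency follows from Theorem 1. For the rate we may assume $\min U=0$ and $\delta<\min(\delta_0,\max U)$. Fix $0<\epsilon<1/4$ and let $t$ be large. Constants may depend on $\epsilon$ and $\delta$.

For large $n$ we have $\Psi(n)=\log\log\log n+\text{const}$. Since $\Phi'\sim\Psi'$, for fixed $0<\alpha<\alpha'$,
$$\Phi(t^{\alpha'})-\Phi(t^\alpha)\sim\frac{\log(\alpha'/\alpha)}{\log\log t}.\tag{2.20}$$
Define
$$\ell(v)=\Phi^{-1}\bigl(\Phi(t^{1-\epsilon})-2v\bigr),\qquad0\le v\le\max U,$$
and define $v_0$ by $\ell(v_0)=t^{1-2\epsilon}$. Then $\ell(v)\ge\exp((\log t)^c)$ for all such $v$. By (2.20), $\ell(\delta)\le t^\epsilon$ and $v_0$ is of exact order $1/\log\log t$.

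Let $\mathcal G=\{m_*\le(\log t)^{30}\}$. By (2.6), $\mathbf P(\mathcal G^c)=o(t^{-1})$. For $u\in[t/2,t]$ we have $t^{1-\epsilon/2}\le\overline n_u\le t^3$, by (2.15) and the a priori bound on the clocks. On $\mathcal G$, inequality (2.10) therefore gives $\underline n_u\ge\exp((\log t)^c)$. So the error in (2.13) is $o(1/\log\log t)$. Together with (2.20) this has two consequences.

First, $\mathcal G$ is contained in the event
$$\mathcal H=\{n_{t/2}(x)\ge\ell(U(x))\ \text{for all }x\},$$
which is determined at time $t/2$. Second, on $\mathcal G$ we have $n_t\le t^{\epsilon/3}$ on $\{U\ge\delta\}$. By (2.15),
$$T_t(\{U\ge\delta\})\le t^{\epsilon/2}\qquad\text{on }\mathcal G.\tag{2.21}$$

On $\mathcal H$, for $u\in[t/2,t]$,
$$a(t^3)\le\eta_u\le a\bigl(\ell(U(y_u))\bigr)\le(\log t)^{-c}.$$
On the shell $\mathcal S=\{v_0\le U\le\delta\}$, condition (2.19) gives $|\nabla U|^2\ge c(\log\log t)^{-2q}$. Hence, on $\mathcal H$ and for these $u$,
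$$\tfrac12\eta_u|\Delta U(y_u)|\le\epsilon|\nabla U(y_u)|^2\qquad\text{whenever }y_u\in\mathcal S.\tag{2.22}$$

Let $w=t^\epsilon$ and $\zeta=\inf\{u\ge t-w:U(y_u)\le v_0\}$. We first show that $\zeta\le t$ with high probability. The drift of $U(y_u)$ is $-\eta_u|\nabla U|^2+\frac12\eta_u^2\Delta U$. On $\mathcal G$ it is at most $-(\log t)^{-2}$ in $\mathcal S$, and it is at most $C$ everywhere. By (2.21), on $\mathcal G\cap\{\zeta>t\}$ the martingale part of $U(y_u)$ must increase by at least $w/(2\log^2t)$ over $[t-w,t]$. Its quadratic variation over this interval is at most $Cw$. The exponential martingale inequality gives
$$\mathbf P(\mathcal G,\ \zeta>t)\le\exp(-cw/\log^4t)=o(t^{-1}).$$

We next bound the probability of climbing to the level $\delta$ after $\zeta$. Put
$$F(v)=\ell(v)^{-(1-\epsilon)},\qquad\beta(v)=G(\ell(v))/\ell(v).$$
We have $\ell'=-2G(\ell)$, and $\beta$ is nonincreasing because $G(n)/n$ is nondecreasing. Thus
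$$F'=2(1-\epsilon)\beta F,\qquad F''\le2(1-\epsilon)\beta F'.$$
Also $\beta\le b(\ell)$, so $\eta_u\beta(U(y_u))\le1$ on $\mathcal H$ for $u\ge t/2$. The drift of $F(U(y_u))$ is then at most
$$\eta_uF'\bigl(-\epsilon|\nabla U|^2+\tfrac12\eta_u\Delta U\bigr).$$
This is nonpositive in $\mathcal S$ by (2.22), and at most $CF(v_0)$ in $\{U\le v_0\}$. Apply optional stopping from $\zeta$ until the earlier of $t$ and the next hitting time of the level $\delta$. We obtain
$$\mathbf P\bigl(\mathcal H,\ \zeta\le t,\ U(y_t)>\delta\bigr)\le(1+Cw)\frac{F(v_0)}{F(\delta)}\le Ct^{\epsilon-(1-\epsilon)(1-3\epsilon)}\le Ct^{-1+5\epsilon}.$$
Adding the three error probabilities and letting $\epsilon\to0$ proves (a).

(b) Suppose the integral is finite. Then $T_\infty(\Gamma)<\infty$ almost surely for a ball $\Gamma\subset\{U>\min U+\delta\}$. The change of measure leading to (2.18) is valid for any procedure. It gives a potential $\tilde U\in C^2(\mathbb T)$ with all global minima in $\Gamma$, and a number $k$, such that $\inf_t\mathbf P^{\tilde U}(T_t(\Gamma)\le k)>0$. This contradicts consistency. $\square$

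Convergence in probability at fixed times is proved here only under the assumptions of Theorem 2(a). For general profiles and potentials, the convergence is the almost sure convergence of time averages given by Theorem 1.

## 3 Applications to Statistical Procedures

### 3.1 Robbins–Monro, Kiefer–Wolfowitz and Annealing Procedures

For $p\ge1$ consider
$$dy_t=\alpha_t^{\,p-1}\Bigl(-\nabla U(y_t)\,dt+\alpha_t^{\,1-p/2}\,dB_t\Bigr),\qquad\alpha_t=a(n_t(y_t)),\tag{3.1}$$
where the clocks in (2.1) are now computed from $\mu_t=\int_0^t\alpha_u^p\,\delta_{y_u}du$. This family contains the three procedures discussed in [7].

- For $p=2$ it is the Robbins–Monro procedure.
- For $p=1$ it is the annealing diffusion $dy_t=-\nabla U(y_t)\,dt+\sqrt{\alpha_t}\,dB_t$.
- For $p>2$ it is the Kiefer–Wolfowitz model [7, (3.5)], with gain $\alpha_t^{p-1}$ and span $\alpha_t^{p/2-1}$. As in [7], this model omits the bias of the difference quotient.

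In applications $U$ is usually given on a bounded experimental region. Let $U\in C^2([0,\frac12]^N)$, and let $\pi:\mathbb T\to[0,\frac12]^N$ be the folding map $\pi(x)_i=\operatorname{dist}(x_i,\mathbb Z)$. A measurement of $\nabla(U\circ\pi)$ at $y$ is a measurement of $\nabla U$ at $\pi(y)$, followed by known changes of sign. So one can run (3.1) for $U\circ\pi$ and measure at the points $\pi(y_t)$. We call this the *reflected procedure*.

**Theorem 3** *Let $p\ge1$ and let $a$ be a profile.*

*1. Both parts of Theorem 1, and Corollary 1, hold for the solution of (3.1).*

*2. Suppose (1.3) holds and $U\in C^2([0,\frac12]^N)$. Then the occupation times of the reflected procedure satisfy (1.4) for every nonempty relatively open subset of the cube. In particular it almost surely spends asymptotically all of its time near the global minima of $U$ on the cube.*

**Proof** In the time scale $\tau=\mu_t(\mathbb T)$, equation (3.1) becomes (2.3) for every $p$. Hence (2.10) and (2.13) remain valid, and so does (2.14) with $\alpha_u^p$ in place of $\eta_u^2$. In (2.15) and (2.17), the factors $b(l)^2$ and $a(0)^2$ become $b(l)^p$ and $a(0)^p$. Since $a(l)\log b(l)\to0$, Step 6 is unchanged.

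In Step 7 the integrand of the Girsanov density becomes $\alpha_u^{p/2-1}\nabla\psi(y_u)$. Choose $\Gamma$ and $k$ so that, with positive probability, both $T_\infty(\Gamma)$ and all clocks on $\Gamma$ are bounded by $k$. On this event the quadratic variation is finite, and the argument for (2.18) applies. This proves part 1.

For part 2, note that $U\circ\pi$ is admissible, and apply part 1 to the open sets $\pi^{-1}(\Gamma)$. $\square$

### 3.2 A Double Well

The proofs apply to a torus of any side length at least one, with only the constants changed. So Theorem 3 covers the test function used in [7].

**Example 2.** Let $U(x)=x^4/4+x^3/3-x^2$ on $[-3,2]$. The global minimum is $U(-2)=-8/3$. The local minimum $U(1)=-5/12$ is separated from it by the maximum $U(0)=0$. The wrong well has depth $5/12$, so the critical constant for the gain (1.2) is $\gamma=5/6$.

With local clocks and $a(n)=\gamma/\log n$, the reflected procedure almost surely satisfies
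$$T_t\bigl((0,2)\bigr)=t^{\,\exp(-9/(2\gamma))+o(1)}\qquad\text{for every }\gamma>0 .$$
The exponent is about $0.32$ for $\gamma=4$ and about $0.011$ for $\gamma=1$. For $\gamma=1/2$, where the classical process is trapped with positive probability, it is about $0.0001$.

These figures are limits given by Theorem 3 and do not come from simulations. The exponent $\kappa$ was chosen to keep the proof short, and the proof gives no useful bound on the time at which the asymptotic regime begins.
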